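# The Shortest Window for Minimal Realization of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long the strings must be whose probabilities determine a generic Hidden Markov Model (HMM) with $k$ states and $d$ letters. Let $n=\lceil\log_d k\rceil$. Huang, Ge, Kakade and Dahleh proved that length $16n+3$ suffices, and the best bound available from earlier methods is $2n+1$. We show that $2n+1$ is optimal for quasi-HMM realization, but in general not for HMM realization. For $n\ge2$, let $K$ be the largest integer with
$$d\,(K-d^{\,n-1})^2\le (d-2)K(K-1).$$
In the main theorem we prove that the shortest window is exactly $2n$ if $k<K$, and exactly $2n+1$ if $k>K$. At the single value $k=K$, window $2n$ leaves finitely many candidates. For example, four consecutive letters identify $d^2-d-1$ states, where the earlier bound gives $d$. We also give a polynomial time algorithm at window $2n$ for a large part of the range.

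## I. Introduction

### A. Background

An HMM describes a random sequence of letters through an unobserved Markov chain. The realization problem is to recover the model from $\mathcal P^{(N)}$, the table of probabilities of all strings of length $N$. This table has $d^N$ entries, so each unnecessary letter in the window multiplies the size of the input by $d$.

We study three questions, for all HMMs outside a set of measure zero.

1. **(Informational complexity)** What is the smallest $N$ for which $\mathcal P^{(N)}$ determines the model?
2. **(Model class)** Is the answer the same for HMMs and for their linear relaxation, quasi-HMMs?
3. **(Computational complexity)** Can the model be computed efficiently from the shortest window?

Throughout, $d,k\ge2$ and
$$n=\lceil\log_d k\rceil,\qquad m=d^{\,n-1},\qquad\text{so that } m<k\le dm .$$

### B. Organization

In the first part (Section III) we treat quasi-HMMs. Huang et al. [8] proved that both realization problems are generically solvable with more than $8n$ letters on each side of a central letter. They conjectured that $n$ letters on each side are enough. Sharan et al. [14] extended logarithmic windows to sparse transition matrices, using permutations as witnesses. A witness of this kind, one cycle labelled by a de Bruijn-type sequence [10], gives the conjectured window $2n+1$. We therefore regard $2n+1$ as the state of the art and claim no novelty for it. Theorem 1 shows that it cannot be shortened for quasi-HMMs, by a perturbation in the spirit of classical partial realization theory [16].

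In the second part (Section IV) we treat HMMs. Following Allman, Matias and Rhodes [2], the bounds in [8, 14] come from a tensor whose past and future factors both have rank $k$. That approach cannot go below $2n+1$. Later work has addressed smoothed analysis [4] and the complexity of deciding identifiability [17]. To our knowledge, the optimal window has not been determined.

Theorem 2 is our main result. It gives the exact window for identification up to finitely many candidates, for every $d$ and $k$. It also gives the exact window for unique identification, except for at most one $k$ in each interval $(d^{n-1},d^n]$. For $d\ge3$ and $n\ge 2$, the number of states identifiable from window $2n$ rises from $d^{n-1}$ to $K-1$, where $K\ge(d-1)d^{n-1}$. Theorem 3 gives an algorithm at this window.

The proof moves a tensor decomposition onto a rational curve, in the style of the Horace method [1], where the problem becomes Hermite interpolation. This requires a splitting lemma for a general matrix of linear forms on such a curve. Huizenga [9] proved a result of that type when the matrix dimensions are sufficiently large multiples of given ones. We need prescribed dimensions, and obtain them by degeneration to a chain of lines, a standard technique (see [13]). A theorem of Massarenti and Mella [12] then takes us from local to global uniqueness. Proofs are in the appendices.

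## II. Minimal realization problem formulation

### A. Preliminaries on HMMs

An HMM of order $k$ consists of column stochastic matrices $Q\in\mathbb R^{k\times k}$ and $O\in\mathbb R^{d\times k}$, and a distribution $\pi$ with $Q\pi=\pi$. Write $\mathbf e$ for the all ones vector and $e_i$ for the standard basis vectors. Put $D_j=\mathrm{Diag}(O_{[j,:]})$ and $A_j=QD_j$. With $\xi=\mathbf e$ and $\eta=\pi$,
$$\mathbb P(y_1=l_1,\dots,y_N=l_N)=\xi^\top A_{l_N}\cdots A_{l_1}\eta .\tag{1}$$

The pairs $(Q,O)$ form a set of dimension $k(k+d-2)$. A statement holds for a *generic* HMM if it holds outside a proper algebraic subset, which has measure zero. A generic HMM has positive entries, invertible $Q$, and distinct columns in $O$.

### B. Problem formulations

**Definition 1 (Quasi-HMM realization).** A quasi-HMM realization of order $k$ of a stationary process consists of $\xi,\eta\in\mathbb R^k$ and $A_1,\dots,A_d\in\mathbb R^{k\times k}$ satisfying (1), $\xi^\top\sum_jA_j=\xi^\top$ and $\sum_jA_j\eta=\eta$.

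**Definition 2 (Identification).** Window $N$ *identifies* an HMM of order $k$ if every HMM of order at most $k$ with the same $\mathcal P^{(N)}$ equals it up to relabelling the states. It *finitely identifies* the HMM if only finitely many HMMs of order at most $k$ have that $\mathcal P^{(N)}$.

The competing HMMs need not be generic.

## III. Minimal Quasi-HMM Realization

### A. Algorithm

Let $E_t$ and $F_t$ be the $d^t\times k$ matrices with rows $\xi^\top A_{l_t}\cdots A_{l_1}$ and $(A_{l_t}\cdots A_{l_1}\eta)^\top$, respectively. By the normalizations in Definition 1, their row spaces increase with $t$. The matrices
$$H=E_nF_n^\top,\qquad H_j=E_nA_jF_n^\top$$
list the entries of $\mathcal P^{(2n)}$ and $\mathcal P^{(2n+1)}$.

**Algorithm 1 (Spectral realization, see [8]).** Compute a rank factorization $H=\tilde E\tilde F^\top$. Return $\tilde\xi=\tilde E^\top\mathbf e$, $\tilde\eta=\tilde F^\top\mathbf e$ and $\tilde A_j=\tilde E^\dagger H_j(\tilde F^\dagger)^\top$.

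**Lemma 1 ([8, Lemma 1]).** If $E_n$ and $F_n$ have rank $k$, the realization is minimal, and Algorithm 1 returns it up to a change of basis.

### B. Generic analysis of information complexity

**Theorem 1 (Shortest window for quasi-HMMs).** For a generic HMM of order $k$:

1. Algorithm 1 computes the minimal quasi-HMM realization from $\mathcal P^{(2n+1)}$.
2. Its table $\mathcal P^{(2n)}$ is shared by a $d(k-m)^2$-dimensional family of distinct stationary processes, each with a minimal quasi-HMM realization of order $k$.

The reason for part 2 is that, in suitable bases, window $2n$ does not see a $(k-m)\times(k-m)$ corner of each $A_j$. The next section determines when the structure $A_j=QD_j$ fills in these corners.

## IV. Minimal HMM Realization Problem

### A. Preliminaries on tensor algebra

**Definitions.** The Khatri–Rao product $U\odot O$ has columns $u_a\otimes o_a$. We reorder tensor modes when convenient. For a complex projective variety $\mathcal Z$, the secant variety $\mathrm{Sec}_k(\mathcal Z)$ is the closure of the union of the spans of $k$ points of $\mathcal Z$. The Gauss map sends a smooth point to its embedded tangent space. It is *non-degenerate* if it is generically finite.

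**Uniqueness conditions.** We use two known results.

**Lemma 2 (Simultaneous diagonalization [11]).** Suppose the $x_a$ are linearly independent, the $y_a$ are linearly independent, and the $z_a$ are pairwise linearly independent. Then $\sum_{a=1}^kx_a\otimes y_a\otimes z_a$ has no other decomposition into at most $k$ rank one terms. The terms can be computed by linear algebra and an eigendecomposition.

**Lemma 3 ([12, Theorem 1.5]).** Let $\mathcal Z$ be an irreducible projective variety of dimension $p-1$, contained in no hyperplane, with non-degenerate Gauss map. If $\dim\mathrm{Sec}_{k+1}(\mathcal Z)=(k+1)p-1$, then a general point of $\mathrm{Sec}_k(\mathcal Z)$ lies on exactly one $(k-1)$-plane spanned by $k$ points of $\mathcal Z$.

The dimension hypothesis combines two hypotheses in [12]: that the ambient dimension is at least $(k+1)p-1$, and that $\mathcal Z$ is not $(k+1)$-defective.

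### B. Minimal HMM realization

**Formulation.** For an HMM,
$$E_{t+1}=(E_tQ)\odot O,\qquad F_{t+1}=(F_t\odot O)Q^\top .\tag{2}$$
Put $U=E_{n-1}Q$ and $V=F_{n-1}$, and let $u_a,v_a,o_a$ be the columns of $U,V,O$. Then $\mathbf e^\top u_a=\mathbf e^\top o_a=1$, and
$$H=(U\odot O)\,Q\,(V\odot O)^\top .\tag{3}$$
If $H$ has rank $k$, then $\mathcal P^{(2n)}$ determines
$$S=\mathrm{span}\{u_a\otimes o_a\},\qquad T=\mathrm{span}\{v_a\otimes o_a\},\qquad M=\sum_au_a\otimes v_a\otimes o_a .$$
These are the column space of $H$, its row space, and the marginal $\mathcal P^{(2n-1)}$.

A *configuration* of size $k$ is any list of $k$ triples $(u_a,v_a,o_a)\in\mathbb C^m\times\mathbb C^m\times\mathbb C^d$. Its *data* are $(S,T,M)$, and its *terms* are the tensors $u_a\otimes v_a\otimes o_a$. Two configurations are *equivalent* if they differ by changes of basis in the two copies of $\mathbb C^m$ and by rescalings of vectors that preserve every term.

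**Identifiability.** The matrices $U$ and $V$ are built from the same $Q$ and $O$. Nevertheless, they behave like unrelated generic matrices.

**Lemma 4 (HMM configurations are generic).** Let $\mathcal G$ be a nonempty Zariski open set of configurations of size $k$. The configuration of a generic HMM is equivalent to a member of $\mathcal G$.

Next we linearize the condition that the data stay fixed:
$$\dot u_a\otimes o_a+u_a\otimes\dot o_a\in S,\qquad \dot v_a\otimes o_a+v_a\otimes\dot o_a\in T\qquad\text{for all }a,\tag{4}$$
$$\sum_a\big(\dot u_a\otimes v_a\otimes o_a+u_a\otimes\dot v_a\otimes o_a+u_a\otimes v_a\otimes\dot o_a\big)=0.\tag{5}$$
A solution is *trivial* if $(\dot u_a,\dot v_a,\dot o_a)=(\lambda_au_a,\mu_av_a,-(\lambda_a+\mu_a)o_a)$ for all $a$. A configuration of size $k$ is *rigid* if $\dim S=\dim T=k$ and every solution is trivial.

For fixed $d$ and $m$, define
$$\chi(k)=(d-2)k(k-1)-d(k-m)^2 .$$
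This is a concave quadratic with $\chi(m)\ge0>\chi(dm)$. For $n\ge2$, let $K$ be the largest integer with $\chi(K)\ge0$. Explicitly,
$$K=\left\lfloor\frac{2d^n-d+2+\sqrt{(2d^n-d+2)^2-8d^{2n-1}}}{4}\right\rfloor .$$
For $n=1$, put $K=1$.

**Lemma 5 (Rigidity at the threshold).** If $d\ge3$ and $n\ge2$, there is a rigid configuration of size $K$.

**Lemma 6 (From rigidity to uniqueness).** Suppose $m\ge2$ and there is a rigid configuration of size $h$. Fix a generic configuration of size $k\le h$. The configurations of size $k$ with the same data have only finitely many different sets of terms. If $k<h$, they all have the same set of terms.

**Theorem 2 (Shortest window for HMMs).** For a generic HMM of order $k$:

1. Window $2n+1$ identifies it, in polynomial time.
2. Window $2n$ identifies it if $k<K$, and finitely identifies it if $k=K$.
3. If $N\le2n-1$, or if $N=2n$ and $k>K$, then its table $\mathcal P^{(N)}$ is shared by infinitely many HMMs of order $k$ with distinct output processes.

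**Remark 1.** If $d=2$ or $n=1$, then $K=m<k$, so the shortest window is $2n+1$. Otherwise $K\ge(d-1)d^{n-1}$, with equality for $n=2$. As $n\to\infty$, the ratio $K/d^n$ tends to $(1+\sqrt{1-2/d})/2$. Some values follow.

| Window $2n$ | 4 | 6 | 8 |
|---|---|---|---|
| $d=3$: earlier bound $d^{n-1}$ | 3 | 9 | 27 |
| $d=3$: threshold $K$ | 6 | 20 | 63 |
| $d=4$: earlier bound $d^{n-1}$ | 4 | 16 | 64 |
| $d=4$: threshold $K$ | 12 | 53 | 217 |

**Algorithms.** We count arithmetic operations on exact probabilities and, as in [8], allow eigendecompositions. To find the rank one matrices in $S$ we lift to a higher degree, an idea taken from algebraic tensor decomposition algorithms [7, 15]. For $t\ge2$, let
$$S^{[t]}=\big(\mathbb C^m\otimes\mathrm{Sym}^t\mathbb C^d\big)\cap\big(S\otimes(\mathbb C^d)^{\otimes(t-1)}\big).$$
This space is defined by linear equations in $m\binom{t+d-1}{t}$ unknowns. It contains every $u_a\otimes o_a^{\otimes t}$.

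**Algorithm 2 (Realization from window $2n$).**

1. Compute the column space $S$ of $H$ and a basis of $S^{[t]}$.
2. Sum each basis element over its last $t-2$ modes. Stack the results into a $dm\times k\times d$ tensor.
3. Decompose this tensor by Lemma 2. Scale the columns of the first and third factors to have sum one. This gives $E_n$ and $O$.
4. Viewing $M$ as a $dm\times m$ matrix, set $V^\top=E_n^\dagger M$ and $Q=E_n^\dagger H((V\odot O)^\dagger)^\top$.

**Theorem 3 (Correctness of Algorithm 2).** If $k\le(t-1)(d-1)\lfloor m/t\rfloor$, Algorithm 2 recovers a generic HMM from $\mathcal P^{(2n)}$ in time polynomial in $k$ and $\binom{t+d-1}{t}$.

For fixed $t$, the time is polynomial in both $k$ and $d$. For fixed $d$, the choice $t=m$ gives polynomial time for all $k\le(d-1)(d^{n-1}-1)$.

## V. Conclusion

A generic HMM output process needs window $2n+1$ for quasi-HMM realization. For HMM realization it needs $2n$ below the threshold $K$ and $2n+1$ above it. We have not decided whether the finitely many candidates at $k=K$ reduce to one, and our algorithm does not cover every $k<K$. All results concern exact probabilities, and we make no claim about sample complexity.

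## Appendix A. Proofs

"Open" refers to the Zariski topology. Finitely many nonempty open subsets of an irreducible variety always intersect, so each open condition may be checked on a separate example.

### (Proof of Theorem 1)

Since $k\le dm$, any $k$ generic rank one $m\times d$ matrices are independent. By Lemma 4, proved next, and by (2), the matrices $E_n$ and $F_n$ of a generic HMM have rank $k$. Lemma 1 gives part 1.

Let $\mathcal D$ be the space of real tuples $(\Delta_1,\dots,\Delta_d)$ with
$$E_{n-1}\Delta_j=0,\qquad\Delta_jF_{n-1}^\top=0 .$$
Its dimension is at least $d(k-m)^2$. The row spaces are nested, so the same equations hold with any $t\le n-1$ in place of $n-1$. In particular, $\mathbf e^\top\Delta_j=0$ and $\Delta_j\pi=0$.

For small $\Delta\in\mathcal D$, the matrices $A_j+\Delta_j$ are positive, and their sum is stochastic and fixes $\pi$. They therefore define a stationary process through (1). By induction, $E_t$ and $F_t$ are unchanged for $t\le n$. So $H$ is unchanged and the order $k$ is minimal. On the other hand, $H_j$ changes by $E_n\Delta_jF_n^\top$, which determines $\Delta_j$. Hence the processes are distinct. ∎

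### (Proof of Lemma 4)

Replace $\mathcal G$ by the union of its translates, so that it is closed under equivalence. Consider all complex $(Q,O,\pi)$ with
$$\mathbf e^\top Q=\mathbf e^\top,\quad\mathbf e^\top O=\mathbf e^\top,\quad Q\pi=\pi,\quad\mathbf e^\top\pi=1 .$$
They form an affine bundle over the space of $\pi$, hence an irreducible variety. This variety projects birationally to the space of $(Q,O)$. So it suffices to find one complex triple whose configuration lies in $\mathcal G$.

Call a configuration $(X,Y,O)$ *normalized* if the first row of $X$ is $\mathbf e^\top$, the first row $\pi^\top$ of $Y$ has sum one, and $\mathbf e^\top O=\mathbf e^\top$. A generic configuration is equivalent to a normalized one: rescale the columns of $X$ and $O$, compensate in $Y$, and then scale all of $Y$. Hence a generic normalized configuration lies in $\mathcal G$. Fix one. For $n=1$, take $Q=\pi\mathbf e^\top$, which gives $U=X$ and $V=Y$.

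Let $n\ge2$. Define the $m\times k$ matrix $\hat X$ by replacing each of the first $m/d$ rows $x$ of $X$, in order, by the $d$ rows $x,xD_2,\dots,xD_d$. Define $\hat Y$ from $Y$ in the same way. Up to scaling, the columns of either matrix are $k>m$ generic rank one matrices, so both have rank $m$.

The matrix $X\hat Y^\top$ has top left entry $1$, and its other rows can be varied freely through $X$. Its leading principal minors are therefore nonzero. The same holds for $\hat XY^\top$. Take LU factorizations
$$X\hat Y^\top=L_1R_1,\qquad\hat XY^\top=L_2R_2,$$
with $L_1,L_2$ unit lower triangular. Put $L=L_2L_1^{-1}$ and $R=R_2^{-1}R_1$. Then $L_{11}=R_{11}=1$ and $LX\hat Y^\top=\hat XY^\top R$. Since $\hat X$ and $\hat Y$ have full row rank, this identity is exactly the solvability condition for
$$\hat XQ=LX,\qquad Q\hat Y^\top=Y^\top R .$$
Choose a solution $Q$. The first row of the first equation gives $\mathbf e^\top Q=\mathbf e^\top$. The first column of the second gives $Q\pi=\pi$.

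Let $X_t$ and $Y_t$ consist of the first $d^t$ rows of $X$ and $Y$. For $t\le n-2$, the first $d^{t+1}$ rows of $\hat X$ span the row space of $X_t\odot O$, and likewise for $\hat Y$. By (2), triangularity and induction, $E_tQ$ has the row space of $X_t$, and $F_t$ has the row space of $Y_t$, for all $t\le n-1$. Thus $(U,V,O)$ is equivalent to $(X,Y,O)$. ∎

### (Proof of Lemma 5)

We have $\chi((d-1)m)=(d-2)m(m-d+1)>0$ and
$$\chi((d-1)m+1)=(d-2)m(m-d-1)-d .$$
So $K=d(d-1)$ for $n=2$, and $K>(d-1)m$ for $n\ge3$.

**The case $n=2$.** Here $m=d$. Index the triples by ordered pairs $i\ne j$. Take $u_{ij}=e_i$, $v_{ij}=e_j$, and vectors $o_{ij}$ of which any $d$ are independent. Then $\dim S=\dim T=K$ and $S=\bigoplus_ie_i\otimes W_i$, where $W_i=\mathrm{span}_j\{o_{ij}\}$. Since $o_{ij}\notin W_{i'}$ for $i'\ne i$, condition (4) makes $\dot u_{ij}$ a multiple of $e_i$. Likewise $\dot v_{ij}$ is a multiple of $e_j$. The summands of (5) now lie in the independent spaces $e_i\otimes e_j\otimes\mathbb C^d$. Each summand vanishes, so the solution is trivial.

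**The case $n\ge3$.** In this proof write $k=K$, $c=dm-k$ and $\rho=m-c\ge1$. Then
$$k=d\rho+(d-1)c,\qquad\chi(k)=(d-2)(c^2-k)-d\rho^2\ge0 .$$
It follows that $c>\rho$. Also $c^2>k>(d-1)c$, so $c\ge d$. Set
$$s=c-d+2,\qquad r=(d-2)s+1,\qquad\delta=r+s .$$
Expanding both sides gives the identity
$$\rho(\delta+1)+cr=k(\rho+1)+\chi(k).\tag{6}$$

*Step 1: a larger parameter space.* Let $\alpha,\beta$ be $c\times m$ matrices of linear forms on $\mathbb C^d$. Let $\mathcal X$ be the set of tuples $(\alpha,\beta,(u_a,v_a,o_a)_a)$ such that, for every $a$,
$$\mathrm{rank}\,\alpha(o_a)=\mathrm{rank}\,\beta(o_a)=c,\qquad0\ne u_a\in\ker\alpha(o_a),\qquad0\ne v_a\in\ker\beta(o_a).$$
This set is open in a vector bundle over an open subset of affine space, so it is irreducible. On $\mathcal X$, consider the linear system formed by (5) and
$$\alpha(o_a)\dot u_a+\alpha(\dot o_a)u_a=0,\qquad\beta(o_a)\dot v_a+\beta(\dot o_a)v_a=0 .\tag{7}$$
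The trivial solutions always form a space of dimension $2k$. Having no other solutions is thus an open condition.

By Lemma 7, the open subset of $\mathcal X$ where $\dim S=\dim T=k$ is nonempty. There, the surjection $u\otimes o\mapsto\alpha(o)u$ has a kernel of dimension $dm-c=k$, which must be $S$. Likewise $\beta$ has kernel $T$. So on that subset (7) is equivalent to (4). It therefore suffices to find one point of $\mathcal X$, possibly with $\dim S<k$, at which (5) and (7) have only trivial solutions.

*Step 2: a rational curve.* Write $\nu_j(z)=(1,z,\dots,z^j)^\top$. Choose $o(z)\in\mathbb C[z]_{\le r}^d$ and distinct numbers $z_1,\dots,z_k$, and put $o_a=o(z_a)$. Choose $\beta$ with every $\beta(o_a)$ of rank $c$, and choose $v_a\in\ker\beta(o_a)$. These choices again form an irreducible variety. We claim that a generic choice has the following open properties.

**(a)** The map $f\mapsto f(z)^\top o(z)$ from $\mathbb C[z]_{\le s}^d$ to $\mathbb C[z]_{\le\delta}$ is onto. For each $a$, the vectors $o_a$ and $o'(z_a)$ are independent, and no nonzero $f$ in the kernel satisfies both $f(z)^\top o_a\equiv0$ and $f(z_a)=0$.

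**(b)** The tensors $v_a\otimes o_a$ are independent.

**(c)** The only $\dot v_a\in\mathbb C^m$ and $\tau_a\in\mathbb C$ satisfying
$$\beta(o_a)\dot v_a+\tau_a\beta(o'(z_a))v_a=0\ \ \text{for all }a,\qquad\sum_a\big(\dot v_a\otimes\nu_\delta(z_a)+\tau_av_a\otimes\nu_\delta'(z_a)\big)=0\tag{8}$$
are $\dot v_a=0$ and $\tau_a=0$.

For (a), treat one $a$ at a time. Take $z_a=0$ and
$$o(z)=(1,\ z,\ z^{s+1},\ \dots,\ z^{(d-2)s+1})^\top .$$
The products of these entries with $1,z,\dots,z^s$ include all monomials of degree at most $\delta$. Also $o(0)=e_1$ and $o'(0)=e_2$. The last two conditions on $f$ say that $f_1=0$ and that the other $f_j$ involve only $z,\dots,z^s$. The products $f_jo_j$ then have disjoint sets of monomials, so $f^\top o=0$ forces $f=0$.

For (b), take $o=\nu_{d-1}$, which is allowed because $r\ge d-1$, and apply Lemma 7.

For (c), take $\beta$ and $o$ as in Lemma 8. The quotient map $\mathcal O^m\to\bigoplus_i\mathcal O(b_i)$ is given by polynomial vectors $w_1(z),\dots,w_\rho(z)$. They form a basis of $\ker\beta(o(z))$ at every $z\in\mathbb C$. Since $H^1(\mathbb P^1,\mathcal O(\delta-r))=0$, the map
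$$\mathbb C[z]_{\le\delta}^m\to\bigoplus_i\mathbb C[z]_{\le\delta+b_i},\qquad\omega\mapsto(\omega^\top w_i)_i\tag{9}$$
is onto. By (6), the integers $k_i=\delta+b_i+1-k$ have sum $k+\chi(k)\ge k$. They are nonnegative, because (6) also gives $\lfloor cr/\rho\rfloor\ge k-\delta-1$. Assign to each $a$ an index $i(a)$, using each $i$ at most $k_i$ times. Set $v_a=w_{i(a)}(z_a)$.

The first equation of (8) now says that
$$\dot v_a=\tau_aw_{i(a)}'(z_a)+\sum_i\gamma_{ai}w_i(z_a)$$
for some scalars $\gamma_{ai}$. Pair the second equation with $\omega$ and write $p_i=\omega^\top w_i$. This gives
$$\sum_{a,i}\gamma_{ai}\,p_i(z_a)+\sum_a\tau_a\,p_{i(a)}'(z_a)=0 .$$
By (9), the $p_i$ are arbitrary polynomials of degree less than $k+k_i$. The sum involves $k$ values and at most $k_i$ first derivatives of $p_i$. By Hermite interpolation these can be prescribed freely. So all $\gamma_{ai}$ and $\tau_a$ vanish, which proves the claim.

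*Step 3: the special point.* Fix a choice satisfying (a)–(c). The kernel in (a) has dimension $d(s+1)-(\delta+1)=c$. Identify each $f\in\mathbb C[z]^d_{\le s}$ with the bilinear form on $\mathbb C^{s+1}\times\mathbb C^d$ whose value at $(\nu_s(z),y)$ is $f(z)^\top y$. A basis of the kernel then gives a $c\times(s+1)$ matrix $\alpha_0$ of linear forms with $\alpha_0(o(z))\nu_s(z)\equiv0$.

The last condition of (a) says that the map
$$(\dot u,\dot o)\mapsto\alpha_0(o_a)\dot u+\alpha_0(\dot o)\nu_s(z_a)$$
is onto $\mathbb C^c$. Its kernel has dimension $s+1+d-c=3$, so it is spanned by
$$(\nu_s(z_a),0),\qquad(0,o_a),\qquad(\nu_s'(z_a),o'(z_a)).\tag{10}$$
As $o_a$ and $o'(z_a)$ are independent, $\alpha_0(o_a)$ has rank $s$. Append $m-s-1\ge c-s$ generic columns to $\alpha_0$. The resulting $\alpha$ has rank $c$ at every $o_a$. With $u_a=(\nu_s(z_a),0)$, we have a point of $\mathcal X$.

Take a solution of (5) and (7) at this point. Let $\bar u_a$ consist of the last $m-s-1$ coordinates of $\dot u_a$. Projecting (5) onto those coordinates gives $\sum_a\bar u_a\otimes v_a\otimes o_a=0$. By (b), every $\bar u_a$ is zero. So $(\dot u_a,\dot o_a)$ lies in the span of (10). After subtracting a trivial solution, it equals $\tau_a(\nu_s'(z_a),o'(z_a))$ for some $\tau_a$.

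By (a), the entries of $\nu_s(z)\otimes o(z)$ span $\mathbb C[z]_{\le\delta}$. Hence a constant linear map sends this vector to $\nu_\delta(z)$. Applying that map to (5) gives the second equation of (8), and (7) gives the first. By (c), the solution is zero. ∎

### (Proof of Lemma 6)

For $x,y\in\mathbb C^h$, define
$$\phi(u,v,o,x,y)=(u\otimes v\otimes o,\ \ u\otimes y\otimes o,\ \ x\otimes v\otimes o).$$
Let $\mathcal Z$ be the projective variety whose cone is the closure of the image. It is irreducible. It lies in no hyperplane, because the coordinates of $\phi$ are distinct monomials. The map $\phi$ is trilinear in $(u,x)$, $(v,y)$ and $o$, so the cone has dimension at most $p=2m+2h+d-2$.

The tangent space to the cone at a general point projects onto the tangent spaces of the rank one tensors at $u\otimes(v,y)\otimes o$ and at $(u,x)\otimes v\otimes o$. As $m,d\ge2$, such a tangent space determines its three factors up to scale. So the Gauss map of $\mathcal Z$ is generically injective.

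Differentiate $\sum_{a=1}^h\phi(u_a,v_a,o_a,x_a,y_a)$ at a rigid configuration, with $x_a=y_a=e_a$. For a vector in the kernel, the first component gives (5). The coefficients of $e_a$ in the other two components give (4). So $(\dot u_a,\dot v_a,\dot o_a)_a$ is trivial. It determines $\dot x_a$ and $\dot y_a$, because $\dim S=\dim T=h$. The kernel therefore has dimension at most $2h$, and the rank is at least $hp$. It follows that the cone has dimension $p$, and that its tangent spaces at $h$ general points are independent. Hence
$$\dim\mathrm{Sec}_j(\mathcal Z)=jp-1\qquad\text{for all }j\le h .$$

In particular, a generic sum of $k\le h$ points of the cone has finitely many decompositions into $k$ such points. If $k<h$, Lemma 3 shows that all decompositions into $k$ independent points span the same plane. By the trisecant lemma [5], the span of $k\le\operatorname{codim}\mathcal Z$ general points meets $\mathcal Z$ only in those points. Here $\operatorname{codim}\mathcal Z\ge kp$, so the decomposition into independent points is unique.

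Now complete a generic configuration by generic $x_a,y_a$. Let $(u_a',v_a',o_a')_a$ have the same data. The $u_a'\otimes o_a'$ form a basis of $S$, and the $v_a'\otimes o_a'$ form a basis of $T$. So there are $x_a',y_a'$ with
$$\sum_a\phi(u_a',v_a',o_a',x_a',y_a')=\sum_a\phi(u_a,v_a,o_a,x_a,y_a).$$
The summands on the left are independent, and their first components are the terms of the second configuration. Both assertions follow. ∎

### (Proof of Theorem 2)

*Part 1.* This is the argument of [2, 8], with the ranks found in the proof of Theorem 1. The table $\mathcal P^{(2n+1)}$ is a tensor with factor matrices $E_nQ$, $F_n$ and $O$. Lemma 2 and normalization recover these factors uniquely. Marginalizing $E_nQ$ gives $U$, and then $Q=(U\odot O)^\dagger E_nQ$. All dimensions are at most $d^n<dk$.

*Part 2.* Since $m<k\le K$, we have $d\ge3$ and $n\ge2$. By Lemma 5, Lemma 6 applies with $h=K$. Its conclusions are invariant under equivalence. By Lemma 4, they hold for the configuration of a generic HMM.

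The matrix $H$ has rank $k$. By (3), any HMM of order at most $k$ with the same $H$ has order $k$ and the same data $(S,T,M)$. Its terms determine $U,V,O$, because $\mathbf e^\top u_a=\mathbf e^\top o_a=1$. Then (3) determines $Q$, and $\pi=V^\top\mathbf e$. This proves part 2.

*Part 3.* Part 1 holds throughout a neighbourhood of a generic HMM. So it suffices to find infinitely many HMMs in that neighbourhood with the same $\mathcal P^{(N)}$.

Suppose $n=1$. Then $\mathcal P^{(2)}=OJO^\top$ with $J=Q\,\mathrm{Diag}(\pi)$. For $G$ near $I$ with $\mathbf e^\top G=\mathbf e^\top$, replace $(O,J,\pi)$ by $(OG,\ G^{-1}JG^{-\top},\ G^{-1}\pi)$. This defines an HMM with the same $\mathcal P^{(2)}$. Different $G$ give different HMMs, since $O$ has rank $k$.

Suppose $n\ge2$ and $N=2n-1$. As $m<k$, there are nonzero real $x,y$ with $E_{n-1}x=0$ and $(F_{n-2}\odot O)y=0$. By nesting of row spaces, $\mathbf e^\top x=0$ and $y^\top\pi=0$. So for small $\varepsilon$, the matrix $Q+\varepsilon xy^\top$ is stochastic and fixes $\pi$. Substitute it for the $2n-2$ factors $Q$ in
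$$\mathbf e^\top D_{l_N}Q\cdots QD_{l_1}\pi$$
and expand. If a term has $xy^\top$ in one of the leftmost $n-1$ positions, its leftmost $x$ is multiplied by a row of some $E_t$ with $t\le n-1$. In any other term containing $xy^\top$, the rightmost $y$ is multiplied by a row of some $F_t\odot O$ with $t\le n-2$. All these terms vanish. So $\mathcal P^{(2n-1)}$ and its marginals do not depend on $\varepsilon$.

Finally, suppose $n\ge2$, $N=2n$ and $k>K$, so that $\chi(k)<0$. The positive tuples $(A_j)$ with stochastic sum form a manifold of dimension $dk^2-k$, on which $\mathcal P^{(2n)}$ is a smooth function. At a generic HMM, its differential vanishes on
$$(\Delta_j+A_jG-GA_j)_j,\qquad\Delta\in\mathcal D,\quad\mathbf e^\top G=0 .$$
Here $\mathcal D$ is the space from the proof of Theorem 1, and $G$ is an infinitesimal change of basis. Such a direction changes $E_n$ by $E_nG$, so it determines $G$ and then $\Delta$. The rank of the differential is therefore at most
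$$dk^2-k-d(k-m)^2-(k^2-k)=k(k+d-2)+\chi(k)<k(k+d-2).$$
The map $(Q,O)\mapsto\mathcal P^{(2n)}$ factors through this function, so its rank is less than the dimension of its domain. By the constant rank theorem, its fibre through a generic HMM has positive dimension. ∎

### (Proof of Theorem 3)

Suppose $\dim S=\dim S^{[t]}=k$. Then the $u_a\otimes o_a^{\otimes t}$ form a basis of $S^{[t]}$. The tensor in step 2 has as factors $U\odot O$, an invertible matrix, and $O$. So Lemma 2 applies, and step 4 follows from $M=E_nV^\top$ and (3). The dimension condition is open and invariant under equivalence. By Lemma 4, one example suffices.

The operation $S\mapsto S^{[t]}$ respects direct sums in $\mathbb C^m$. So it suffices to give examples with $m=t$ and any size $k\le k_0=(t-1)(d-1)$. Put $c=t+d-2$ and $p=\binom{c}{d-1}$. The number $p$ is both the degree of the Segre variety $\mathbb P^{t-1}\times\mathbb P^{d-1}$ and the dimension of the space of forms of degree $t-1$ on $\mathbb C^d$.

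Let $\alpha$ be a generic $c\times t$ matrix of linear forms, with rows $\alpha_i$. Its kernel $S_0\subset\mathbb C^t\otimes\mathbb C^d$ has dimension $k_0+1$. Up to scale, $S_0$ contains exactly $p$ rank one tensors $u_I\otimes o_I$. Any $k_0+1$ of them are independent, by the general position theorem [3, Ch. III, §1]. We claim that:

1. the tensors $o_I^{\otimes(t-1)}$ are independent;
2. if $\sum_ig_i\alpha_i=0$ for forms $g_i$ of degree $t-1$, then all $g_i=0$.

We check both for $\alpha_i(o)=h_i(o)\ell_i$, with generic linear forms $h_i$ and generic row vectors $\ell_i$. The rank one solutions are indexed by the sets $I$ of $d-1$ rows: $h_i(o_I)=0$ for $i\in I$, and $\ell_iu_I=0$ for $i\notin I$. There are exactly $p$ of them, so they are simple and move continuously under perturbation of $\alpha$.

The form $\prod_{i\notin I}h_i$ vanishes at all these points except $o_I$, which proves claim 1. For claim 2, fix $i$ and $I$. Restrict to the line on which $d-2$ of the $h_j$ with $j\in I\setminus\{i\}$ vanish. Only $t$ terms of the relation remain, and their $\ell_j$ are independent. So $g_i$ vanishes on this line, and in particular at $o_I$. By claim 1, $g_i=0$.

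The space $S_0^{[t]}$ is the annihilator of all sums $\sum_ig_i\alpha_i$. By claim 2, its dimension is $t\binom{t+d-1}{t}-cp=p$. So the $u_I\otimes o_I^{\otimes t}$ form a basis. Let $S$ be spanned by $k\le k_0$ of the $u_I\otimes o_I$. It contains none of the others. By claim 1, $S^{[t]}$ is spanned by the corresponding $k$ basis elements. ∎

## Appendix B. Auxiliary lemmas

**Lemma 7.** Let $(d-1)m<k<dm$ and $c=dm-k$. Suppose any $d$ of $o_1,\dots,o_k\in\mathbb C^d$ are independent. Then there are a $c\times m$ matrix $\beta$ of linear forms and vectors $v_a\in\ker\beta(o_a)$ such that the $v_a\otimes o_a$ are independent and every $\beta(o_a)$ has rank $c$.

*Proof.* Take generic $v_a$, and let $T$ be the span of the $v_a\otimes o_a$. Then $\dim T=k$, as one sees by using each standard basis vector at most $d$ times. Also $T+\mathbb C^m\otimes o_a$ is the whole space for each $a$. To see this, use each standard basis vector at least $d-1$ times among the $v_b$ with $b\ne a$. Let $\beta$ be the quotient map by $T$. ∎

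**Lemma 8 (Splitting on a rational curve).** Let $d\ge3$, $r\ge1$, $1\le\rho<c$ and $m=c+\rho$. For a generic $c\times m$ matrix $\beta$ of linear forms and generic $o\in\mathbb C[z]_{\le r}^d$, there is an exact sequence on $\mathbb P^1$
$$0\to\mathcal O(-r)^c\xrightarrow{\ \beta(o(z))^\top\ }\mathcal O^m\to\bigoplus_{i=1}^\rho\mathcal O(b_i)\to0,$$
with $\sum_ib_i=cr$ and every $b_i\ge b:=\lfloor cr/\rho\rfloor$.

*Proof.* Let $L=(0\mid I_c)$ and $R=(I_c\mid0)$, both of size $c\times m$. The example $L-z^rR$ shows that, generically, $\beta(o(z))$ has rank $c$ on all of $\mathbb P^1$. The cokernel is then a vector bundle of degree $cr$, and it splits into line bundles. A summand $\mathcal O(b_i)$ gives a nonzero polynomial vector of degree at most $b_i$ in $\ker\beta(o(z))$.

Having no nonzero kernel vector of degree less than $b$ is an open condition. We construct one example, using three matrices $\beta_1,\beta_2,\beta_3$. Indices of matrices are taken modulo $3$.

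*Step 1: chains.* For a nonzero polynomial solution $w$ of $(L-xR)w(x)=0$, let $\mathrm{lo}(w)$ and $\mathrm{hi}(w)$ be its lowest and highest exponents. The lowest coefficient is supported on the first $\rho$ coordinates, and the highest on the last $\rho$. Denote these parts by $w^-,w^+\in\mathbb C^\rho$.

Given $g=(g_1,g_2,g_3)\in GL_\rho^3$, a *chain* is a list $w_1,\dots,w_r$ of such solutions in which, for each $i<r$, either

- $\mathrm{hi}(w_i)<\mathrm{lo}(w_{i+1})$, or
- $\mathrm{hi}(w_i)=\mathrm{lo}(w_{i+1})$ and $w_{i+1}^-$ is proportional to $g_iw_i^+$.

Call $g$ *good* if every chain has $\mathrm{hi}(w_r)\ge b$. Rescaling the $g_i$ preserves goodness.

The good triples form an open set. Indeed, fix $0\le l_1\le h_1\le l_2\le\dots\le h_r<b$. Let $w_i$ range over the projective space of solutions with exponents in $[l_i,h_i]$. Whenever $h_i=l_{i+1}$, require the two coefficients at that exponent to be linearly dependent after applying $g_i$ to the first. These conditions are closed, and so is their projection to $g$. The finitely many such projections make up the set of bad triples.

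The triple $(I,I,I)$ is good. To see this, number the coordinates $0,\dots,m-1$. The polynomial solutions have the basis
$$\kappa_\omega=\sum_{\substack{\rho l-j=\omega\\0\le j<m}}x^le_j,\qquad\omega>-\rho ,$$
whose members have disjoint sets of monomials. They satisfy
$$\mathrm{lo}(\kappa_\omega)=\lceil\omega/\rho\rceil,\qquad\mathrm{hi}(\kappa_\omega)=\mathrm{lo}(\kappa_{\omega+c}),\qquad\kappa_\omega^+=\kappa_{\omega+c}^- .$$
Let $\omega_i$ be the largest index occurring in $w_i$. In the first case of the definition of a chain, every index in $w_{i+1}$ exceeds $\omega_i+c$. In the second case, $\kappa_{\omega_i+c}$ occurs in $w_{i+1}$. So $\omega_{i+1}\ge\omega_i+c$, and
$$\mathrm{hi}(w_r)\ge\lceil(1-\rho+cr)/\rho\rceil=b .$$

*Step 2: matrices that give a good triple.* Start with generic $\beta_1,\beta_2,\beta_3$. We use two properties of them.

First, the only solutions $(X,X')$ of $\beta_iX=X'\beta_i$, $i=1,2,3$, are the multiples of $(I,I)$. It suffices to check this for
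$$\beta_1=(I\mid0),\qquad\beta_2=(\Lambda\mid0),\qquad\beta_3=(0\mid J).$$
Here $\Lambda$ is diagonal with distinct entries, and $J$ is $I_\rho$ above an all ones block with $c-\rho\ge1$ rows. The equations force $X'$ to be diagonal, $X=\mathrm{diag}(X',X'')$ and $JX''=X'J$. The all ones block then makes all diagonal entries equal.

Second, a generic $c\times m$ pencil is equivalent to a sum of $\rho$ Kronecker blocks whose sizes differ by at most one [6], and hence to $L-xR$. So there are invertible $G_i,B_i$ with
$$\beta_{i-1}=G_iLB_i^{-1},\qquad\beta_i=G_iRB_i^{-1}.\tag{11}$$

Put $P_i=B_{i+1}^{-1}B_i$ and $C_i=G_{i+1}^{-1}G_i$. Then $LP_i=C_iR$, so
$$P_i=\begin{pmatrix}*&g_i\\C_i&0\end{pmatrix},\qquad P_3P_2P_1=I,\qquad C_3C_2C_1=I,\tag{12}$$
with $g_i\in GL_\rho$. Conversely, invertible matrices satisfying (12) give a solution of (11). Take $B_1=I$, $G_1=I$, $B_{i+1}=B_iP_i^{-1}$ and $G_{i+1}=G_iC_i^{-1}$.

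On all triples of invertible matrices with the block shape in (12), consider
$$\Phi(P_1,P_2,P_3)=(P_3P_2P_1,\ C_3C_2C_1,\ g_1,\ g_2,\ g_3).$$
Its image lies in the smooth hypersurface of $GL_m\times GL_c\times GL_\rho^3$ defined by $\det P=(-1)^{c\rho}\det C\prod_i\det g_i$.

At our point, take the variations $\dot P_i=B_{i+1}^{-1}Y_iG_iR$, for arbitrary $m\times c$ matrices $Y_i$. They preserve the block shape, fix $g_i$, and give $\dot C_i=G_{i+1}^{-1}\beta_iY_iG_i$. The two products change by
$$B_1^{-1}\Big(\sum_iY_i\beta_i\Big)B_1\qquad\text{and}\qquad G_1^{-1}\Big(\sum_i\beta_iY_i\Big)G_1 .$$
The functional $\mathrm{tr}(X\sum_iY_i\beta_i)-\mathrm{tr}(X'\sum_i\beta_iY_i)$ vanishes for all $Y_i$ exactly when $\beta_iX=X'\beta_i$ for all $i$. By the first property, these variations span a subspace of codimension one in the first two components. The $g_i$ can also be varied freely. So $\Phi$ is a submersion onto the hypersurface at our point.

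Consequently, every triple close to $g$ with the same product of determinants occurs in a solution of (12). Good triples are dense and stable under rescaling, so some good triple occurs. Fix the corresponding matrices in (11).

*Step 3: the curve.* With $q$ an indeterminate, put
$$\beta(o(z))=\sum_{j=0}^rq^{\binom j2}(-z)^j\beta_j .$$
Here $o_1,o_2,o_3$ collect the terms according to $j$ modulo $3$, and the other coordinates of $o$ are zero. Let $w(z)=\sum_lw^{(l)}z^l$ be a nonzero kernel vector with coefficients in $\mathbb C[q]^m$. For $w^{(l)}\ne0$, let $a_l$ be its order in $q$, and let $\zeta_l\in\mathbb C^m$ be the coefficient of $q^{a_l}$.

For $1\le i\le r$, substitute $z=q^{1-i}x$ and keep the terms of lowest order in $q$. In the matrix these are the terms $j=i-1$ and $j=i$. Hence
$$(\beta_{i-1}-x\beta_i)\,\tilde w_i(x)=0,\qquad\tilde w_i=\sum_l\zeta_lx^l,$$
where $l$ runs over the minimizers of $a_l-(i-1)l$.

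If $l$ is a minimizer for $i$ and $l'$ is one for $i+1$, adding the two minimality inequalities gives $l\le l'$. If $l=l'$, then $\tilde w_i$ and $\tilde w_{i+1}$ share the coefficient $\zeta_l$. By (11) and (12), the vectors $w_i=B_i^{-1}\tilde w_i$ therefore form a chain. Since the triple is good, $\deg_zw\ge\mathrm{hi}(w_r)\ge b$.

Thus the linear system for a kernel vector of degree less than $b$ has full column rank over $\mathbb C(q)$. It keeps full column rank for all but finitely many $q\in\mathbb C$, which gives the required example. ∎
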